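# Mixture Weights Square the Effective Dimension of Metric Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many components a Gaussian mixture needs in order to represent a metric space, when mixtures are compared by the transport distance of Delon and Desolneux and their weights may vary. With $K$ univariate components, the worst-case distortion of an $n$-point ultrametric is $\Theta(n^{1/(2K^2)})$, with absolute constants. With equal weights it is $\Theta(n^{1/(2K)})$. For trees, we improve the known bound $O(n^{1/(K-1)})$ to $O(K^{3/2}n^{1/K^2})$ and show that the exponent is asymptotically optimal. Every $n$-point dataset from a space of finite Nagata dimension has a bi-Hölder embedding of bounded distortion with $O(\sqrt{\log n})$ components, and this is sharp for the hyperbolic plane. Finally, we prove an analogue of Assouad's theorem: a separable metric space bi-Hölder embeds with boundedly many components if and only if it has finite *nested capacity*, a condition strictly weaker than doubling.

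## 1. Introduction

Kratsios, Debarnot and Dokmanić (2023), henceforth KDD, represent metric data by univariate Gaussian mixtures, and compute the representation with a network called a probabilistic transformer. They measure the size of a representation by its *effective dimension*, which is proportional to the number $K$ of components.

Their univariate guarantees pass through Euclidean space. A dataset is embedded in $\mathbb R^K$, and the coordinates become the locations of $K$ equally weighted point masses (Kloeckner, 2010). The resulting bounds are therefore Euclidean ones. Doubling spaces need boundedly many components, and trees incur the distortion $O(n^{1/(K-1)})$ of Gupta (2000). KDD observe that their proofs exploit neither the weights nor the variances, although their experiments favour proper mixtures.

This suggests a question.

> Which metric spaces can be represented with $K$ components, and how well, if all the parameters of a mixture are used?

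A univariate mixture has $3K-1$ parameters, so one might expect the Euclidean answer up to a constant factor in $K$. Instead, for many geometries, $K$ components are worth about $K^2$ Euclidean dimensions.

### 1.1 Why the Weights Matter

A component of weight $\varepsilon$ placed at distance $a/\sqrt\varepsilon$ contributes about $a^2$ to the squared transport distance. Components whose weights have very different orders of magnitude hardly interact. One extra component therefore gives access to infinitely many almost orthogonal directions, although each data point can use only one of them.

Once a cluster of data has claimed such a direction, its points lie near a mixture with one more component. They can then use all the parameters of that larger mixture, including the old ones. Near a generic mixture with $j$ components the space has dimension $4j-2$. There are $2j$ means and standard deviations, and the $j-1$ free weights count twice because the distance varies like their square root. A hierarchical dataset can use these dimensions one after another, and

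$$\sum_{j=1}^K(4j-2)=2K^2 .$$

We show that this count is exact.

### 1.2 Related Work

It is known that free weights make sparse measures non-Euclidean. Backurs et al. (2016) bound the doubling dimension of $k$-atom measures on a grid $[\Delta]^2$ by $O(k\log\log\Delta)$, in contrast with $O(k)$ for unweighted sets. Amir and Dym (2025) show that measures with boundedly many atoms admit no bi-Lipschitz Euclidean embedding. These works study sparse measures as a source space, while we study them as a target.

When the number of atoms is unrestricted, Kloeckner (2012) embeds Hilbert cubes in Wasserstein spaces using decaying weights. In the same regime, Andoni, Naor and Neiman (2018) prove snowflake universality over $\mathbb R^3$.

For Euclidean targets, ultrametrics embed with bounded distortion in $O(\log n)$ dimensions (Bartal et al., 2004), and Bădoiu et al. (2006) treat fixed dimension by volume packing. The sharpenings of Assouad's theorem by Naor and Neiman (2012) and Naor and Ren (2026) concern doubling spaces. To our knowledge, the best previous bounds for $K$ univariate components on the datasets considered here are the ones inherited from Euclidean embeddings.

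### 1.3 Summary of Contributions

| Dataset | Equal weights | Free weights | Result |
|---|---|---|---|
| Spaces embeddable with bounded $K$, after snowflaking | doubling | finite nested capacity | Theorem 1 |
| $n$ points, finite Nagata dimension: components for bounded bi-Hölder distortion | $\Omega(\log n)$ in the worst case | $\Theta(\sqrt{\log n})$ in the worst case | Theorem 2, Corollary 5 |
| $n$-point ultrametrics: distortion | $\Theta(n^{1/(2K)})$ | $\Theta(n^{1/(2K^2)})$ | Theorem 3 |
| $n$-vertex trees: distortion | $\Omega(n^{1/(2K)})$ | between $\Omega(n^{1/(K^2+3K)})$ and $O(K^{3/2}n^{1/K^2})$ | Theorem 4 |

## 2. Geometric Background

A map $f$ between metric spaces has *distortion* at most $D$ if $s\,d(x,y)\le d(f(x),f(y))\le sD\,d(x,y)$ for some $s>0$ and all $x,y$. The *snowflake* $X^\alpha$ of $(X,d_X)$ is $(X,d_X^\alpha)$. Balls are closed unless stated otherwise, and $n\ge2$ throughout.

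### 2.1 Mixed-Gaussian Optimal Transport

Let $\mathcal{GM}^K(\mathbb R^d)$ be the set of mixtures of at most $K$ possibly degenerate Gaussians, with the metric $\mathcal{MW}_2$ of Delon and Desolneux (2020). This is the quadratic transport distance between the mixing measures, with the Wasserstein distance between Gaussians as ground metric. We write $c_K(X)$ for the infimal distortion of $X$ in $\mathcal{GM}^K(\mathbb R)$.

Let $\mathcal P^K(\mathbb R^m)$ be the probability measures on $\mathbb R^m$ with at most $K$ atoms, under the quadratic Wasserstein distance $W$. The map $N(a,\sigma^2)\mapsto(a,\sigma)$ identifies $\mathcal{GM}^K(\mathbb R)$ isometrically with the measures in $\mathcal P^K(\mathbb R^2)$ supported on the closed upper half-plane. Mixtures of point masses form a copy of $\mathcal P^K(\mathbb R)$. Any finite subset of $\mathcal P^K(\mathbb R^2)$ can be translated into the half-plane, so for finite $X$ we may compute $c_K(X)$ in $\mathcal P^K(\mathbb R^2)$.

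For general $d$, use $N(a,\Sigma)\mapsto(a,\Sigma^{1/2})\in\mathbb R^m$ with $m=d(d+3)/2$. Its image is a convex cone with nonempty interior. The Gaussian distance satisfies

$$W^2=|a-a'|^2+\min_{U\in O(d)}\|\Sigma^{1/2}-U\Sigma'^{1/2}\|_F^2 .$$

The inequality $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ of Araki and Yamagami (1981) therefore shows that this identification has distortion at most $\sqrt2$.

### 2.2 Nested Capacity

An *$(N,0)$-hierarchy* is a single point. For $h\ge1$ and $N\ge2$, an *$(N,h)$-hierarchy* is a set $F=F_1\cup\dots\cup F_N$ of positive diameter such that each $F_a$ is an $(N,h-1)$-hierarchy and

$$\operatorname{diam}F_a\le\tfrac15\operatorname{diam}F\le\operatorname{dist}(F_a,F_b)\qquad(a\ne b).$$

Let $\operatorname{cap}_h(X)$ be the supremum of the $N$ for which $X$ contains an $(N,h)$-hierarchy, or $1$ if there is none. We say that $X$ has *finite nested capacity* if $\operatorname{cap}_h(X)<\infty$ for some $h$.

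The case $h=1$ is a variant of the metric capacity used by KDD, and is finite exactly when $X$ is doubling. The infinite star with unit edges has $\operatorname{cap}_1=\infty$ and $\operatorname{cap}_2=1$.

### 2.3 Nagata Dimension

A space has *finite Nagata dimension* if there are constants $s,c$ with the following property. For each $r>0$, it has a cover by sets of diameter at most $cr$ such that every set of diameter at most $r$ meets at most $s$ of them.

Examples are doubling spaces, trees, homogeneous Hadamard manifolds such as hyperbolic spaces, and finite products of these (Lang and Schlichenmaier, 2005). Weighted graphs excluding a fixed minor are also examples, with uniform constants (Liu, 2023).

An *$(s,L)$-system* on $X$, where $L\ge1$, consists of countable indexed families $\mathcal U_k$, $k\in\mathbb Z$, such that:

- members of $\mathcal U_k$ have diameter at most $2^k$;
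- every point lies in at most $s$ members of $\mathcal U_k$;
- every ball of radius $2^k/L$ lies in some member of $\mathcal U_k$.

Passing to $r/2$-neighbourhoods shows that every finite subset of a space with Nagata constants $s,c$ has an $(s,2c+2)$-system.

## 3. Main Results

### 3.1 Embedding Guarantees for General Spaces

Assouad (1983) proved that a space has a snowflake that bi-Lipschitz embeds in some $\mathbb R^k$ if and only if it is doubling. Our first result is the counterpart for mixtures.

**Theorem 1 (An Assouad Theorem for Mixtures).** *For a separable metric space $X$, the following are equivalent.*

*(a) $X$ has finite nested capacity.*

*(b) For every $\alpha\in(0,1)$ there is $K$ with $c_K(X^\alpha)<\infty$.*

*(c) For some $\alpha\in(0,1]$ and some $K,d$, the space $X^\alpha$ bi-Lipschitz embeds in $\mathcal{GM}^K(\mathbb R^d)$.*

*In (b) the components can be point masses. If $\operatorname{cap}_h(X)<\infty$, then $K$ and the distortion depend only on $h$, $\operatorname{cap}_h(X)$ and $\alpha$.*

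For example, $X=\mathcal{GM}^K(\mathbb R^d)$ satisfies (c). So its snowflakes embed in univariate mixtures with boundedly many components. For $K\ge2$ this space is not doubling (Lemma 9), so no snowflake of it embeds in a Euclidean space.

### 3.2 Improved Guarantees Under Geometric Priors

**Theorem 2 (Square-Root Logarithmically Many Components).** *Let $X$ have finite Nagata dimension and let $\alpha\in(0,1)$. There is $C$, depending only on $\alpha$ and the Nagata constants, such that every $n$-point subset $X_n\subseteq X$ satisfies*

$$c_K(X_n^\alpha)\le C\qquad\text{for some }K\le C\sqrt{\log n}.$$

*The components can be point masses.*

Some hypothesis on $X$ is needed. For $\alpha>1/2$, the $\alpha$-snowflakes of arbitrary finite metrics have unbounded distortion even when $K$ is unrestricted (Andoni, Naor and Neiman, 2018).

For ultrametrics we determine the whole trade-off, without snowflaking. Put

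$$q_j=mj+2(j-1),\qquad Q=\sum_{j=1}^Kq_j=\frac{mK(K+1)}2+K(K-1).$$

**Theorem 3 (The Exact Exponent for Ultrametrics).** *For all $n,K,m$, the worst-case distortion of an $n$-point ultrametric in $\mathcal P^K(\mathbb R^m)$ lies between $\frac1{34}n^{1/Q}$ and $2304\,n^{1/Q}$. In particular,*

$$\tfrac1{34}\,n^{1/(2K^2)}\ \le\ \sup_{X\text{ ultrametric},\ |X|=n}c_K(X)\ \le\ 2304\,n^{1/(2K^2)}.$$

Thus distortion $D\ge10^4$ requires $\Theta\big(1+\sqrt{\log n/\log D}\big)$ components in the worst case. By Section 2.1, the theorem also covers multivariate mixtures.

The theorem separates the roles of weights and variances. The worst-case distortion is $\Theta(n^{1/Q})$, with $Q$ as follows.

| | Point masses | Univariate Gaussians |
|---|---|---|
| Equal weights | $K$ | $2K$ |
| Free weights | $K(3K-1)/2$ | $2K^2$ |

To justify the first row, note that equally weighted measures form the quotient of a Euclidean space $\mathbb R^{mK}$ by a permutation group. This quotient is doubling. An $n$-point equilateral set embedded in it with distortion $D$ lifts, after scaling, to a $1$-separated subset of a ball of radius $D$. Hence $n\le(3D)^{mK}$. For the matching upper bound, apply Theorem 3 with one atom in $\mathbb R^{mK}$, and then place the $K$ blocks of coordinates far apart in $\mathbb R^m$.

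**Theorem 4 (Bi-Lipschitz Embeddings of Trees).** *Every finite weighted tree $T$ with $\ell$ leaves satisfies*

$$c_K(T)\le150\,K^{3/2}\,\ell^{1/K^2}.$$

*For all $n$ and $K$, some unweighted $n$-vertex tree satisfies $c_K(T)\ge\frac1{44}n^{1/(K^2+3K)}$.*

The factor two between the exponents for trees and ultrametrics comes from the weights. Their directions are snowflaked, so they can separate clusters but cannot carry long paths.

### 3.3 A Limitation in Negative Curvature

**Corollary 5.** *For all $\alpha\in(0,1]$, $n$ and $K$, some $n$-point subset $X_n$ of the hyperbolic plane satisfies $c_K(X_n^\alpha)\ge\frac1{68}n^{1/(2K^2)}$.*

*Proof.* Let $U$ be the ultrametric giving the lower bound in Theorem 3. Then $U^{1/\alpha}$ is an ultrametric, and hence a subset of a weighted tree. Finite weighted trees embed in the hyperbolic plane with distortion at most $2$ (Sarkar, 2011). Take $X_n$ to be the image of $U^{1/\alpha}$. ∎

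So Theorem 2 is sharp. Also, KDD state bounds independent of $n$ for complete manifolds with Ricci curvature bounded below. Corollary 5 shows that such a statement needs a stronger hypothesis, for example nonnegative Ricci curvature.

### 3.4 Implementation by Probabilistic Transformers

A probabilistic transformer feeds the distances from its input to a set of landmarks into ReLU networks. These output the logits, means and covariance roots of a mixture.

**Corollary 6.** *Each embedding above, restricted to $n$ points, is computed exactly by a probabilistic transformer with $K$ components whose networks have one hidden layer of $n-1$ units.*

*Proof.* This is the standard interpolation argument. By repeating components, write each mixture with exactly $K$ positive weights. Use all $n$ points as landmarks. Their distance vectors are distinct, so a generic linear functional separates them. Interpolate every logit, mean and covariance root piecewise linearly in that functional, which takes $n-1$ ReLU units. ∎

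## 4. Outline of the Proofs of the Main Results

The proofs rest on four lemmas. The first two describe $\mathcal P^K(\mathbb R^m)$ through its subsets $\mathcal P^j=\mathcal P^j(\mathbb R^m)$. Write

$$e_j(\mu)=\inf_{\nu\in\mathcal P^j}W(\mu,\nu),\qquad e_0=\infty .$$

These functions are $1$-Lipschitz for $j\ge1$. For $\mu=\sum_{i=1}^jw_i\delta_{x_i}$ with exactly $j$ atoms, put

$$\operatorname{sep}(\mu)=\min_{i\ne l}\sqrt{w_i}\,|x_i-x_l|,$$

with $\operatorname{sep}(\mu)=\infty$ if $j=1$. Merging two atoms shows that $\operatorname{sep}(\mu)\ge e_{j-1}(\mu)$.

Let $E_\mu$ be the space of pairs $p=(y,z)$ with $y\in(\mathbb R^m)^j$, $z\in\mathbb R^j$ and $\sum_i z_i=0$. A *flow* for $z$ is a family $f_{il}\ge0$, $i\neq l$, whose inflow minus outflow at each index $i$ equals $z_i$. Define the norms

$$\|y\|^2=\sum_iw_i|y_i|^2,\qquad\|z\|_*=\min_{f\text{ a flow for }z}\ \sum_{i\ne l}f_{il}|x_i-x_l|^2,$$

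and set

$$|p|=\max\big(\|y\|,\|z\|_*^{1/2}\big),\qquad\Psi_\mu(p)=\sum_i(w_i+z_i)\delta_{x_i+y_i}.$$

Then $|p-p'|$ is a translation-invariant metric. Its balls of radius $r$ have Lebesgue measure proportional to $r^{q_j}$.

**Lemma 7 (Key Lemma: The Local Model).** *Let $R=\operatorname{sep}(\mu)/4$.*

*(i) If $|p|,|p'|\le R$, then $\Psi_\mu(p)$ is a probability measure with exactly $j$ atoms, $\operatorname{sep}(\Psi_\mu(p))\ge R$, and*

$$\tfrac12|p-p'|\le W(\Psi_\mu(p),\Psi_\mu(p'))\le2|p-p'|.$$

*(ii) Every $\nu\in\mathcal P^j$ with $W(\mu,\nu)\le R/2$ equals $\Psi_\mu(p)$ for some $p$ with $|p|\le R$.*

Local comparisons of this kind are familiar in mixture estimation (see Heinrich and Kahn, 2018). We need constants that do not depend on $j$ or $\mu$. Iterating a volume bound in the local model gives the next lemma.

**Lemma 8 (An Obstruction).** *Let $L\ge1$. Consider a finite rooted tree whose leaves all have depth $K$. Suppose each leaf $x$ carries a measure $\mu_x\in\mathcal P^K$ and each internal node $v$ carries a number $t_v>0$, such that:*

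- *$t_v\le W(\mu_x,\mu_y)\le Lt_v$ whenever $v$ is the last common ancestor of leaves $x\ne y$;*
- *$t_c\le t_v/(80L)$ for each internal child $c$ of $v$.*

*Then for some $j\le K$, some node of depth $j-1$ has at most $(33L)^{q_j}$ children.*

The other two lemmas produce embeddings. Let $\Sigma_\kappa\subset\ell_2$ be the set of vectors with at most $\kappa$ nonzero coordinates.

**Lemma 9 (Mixtures Contain Sparse Vectors).**

*(i) Let $A$ be a finite set of vectors $(u_0,\dots,u_p)$ with blocks $u_i\in[0,\infty)^m$. Suppose each vector has at most $K-1$ nonzero blocks among $u_1,\dots,u_p$. Then $A$, with the Euclidean metric, embeds in $\mathcal P^K(\mathbb R^m)$ with distortion arbitrarily close to $1$.*

*(ii) The space $\Sigma_\kappa$ embeds in $\mathcal P^{\kappa+1}(\mathbb R)$ with distortion at most $10\kappa^{3/2}$. Each finite subset of $\Sigma_\kappa$ embeds there with distortion at most $2$.*

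**Lemma 10 (Assouad's Construction with Private Coordinates).** *Let $X$ have an $(s,L)$-system. Suppose each member is either declared* private *or given one of $M\ge2$ colours, so that:*

- *distinct members of $\mathcal U_k$ with the same colour are at distance greater than $2^{k+1}$;*
- *each point lies in at most $T$ private members, over all scales together.*

*For each $\alpha\in(0,1)$ there is $C=C(s,L,\alpha)$ such that $X^\alpha$ embeds in $\Sigma_\kappa$ with distortion at most $C$, where $\kappa\le C(\log M+T)$.*

The multiscale sum in Lemma 10 is Assouad's. Its use with Nagata covers follows Lang and Schlichenmaier (2005). Almost independent colour vectors are a standard device, used recently by Naor and Ren (2026). The private coordinates are our addition.

Theorems 1 and 2 follow by choosing the private members. In Theorem 1, a member is private when the depth of the hierarchies around it jumps. In Theorem 2, it is private when the cardinality of balls jumps, and we count these jumps by telescoping as in measured descent (Krauthgamer et al., 2005). Theorems 3 and 4 implement the recursion of Section 1.1.

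## 5. Limitations and Possible Improvements

Our constructions use very small weights and correspondingly distant means, whose orders of magnitude depend on the dataset. The results concern what mixtures can represent. They give no guarantee about training or about low-precision arithmetic. Corollary 6, like the guarantees of KDD, is a memorization statement.

The constants in Theorem 1 pass through Ramsey's theorem and are poor. For trees, we have not determined the lower-order term in the exponent $K^2+O(K)$. We also do not know whether arbitrary $n$-point subsets of Hilbert space embed with bounded distortion using $o(\log n)$ components.

## Appendix A. Proof Details

### A.1 Proofs of the Lemmas on Mixture Geometry

**Proof of Lemma 7.** The case $j=1$ is immediate. Otherwise let $\rho_i=\min_{l\ne i}|x_i-x_l|$, so that $w_i\rho_i^2\ge16R^2$. A flow of cost $c$ has total inflow plus outflow at most $c/\rho_i^2$ at the index $i$. Hence $|p|\le R$ implies

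$$|y_i|\le\rho_i/4,\qquad|z_i|\le w_i/16.$$

For two such points $p,p'$ and $i\ne l$, it follows that

$$\tfrac12|x_i-x_l|\le|(x_i+y_i)-(x_l+y_l')|\le\tfrac32|x_i-x_l|.\tag{1}$$

Taking $p'=p$ gives the assertions about the number of atoms and about $\operatorname{sep}$.

For the upper bound in (i), take an optimal flow for $z'-z$. Its cost is at most $2R^2$, so its outflow at $i$ is at most $w_i/8\le w_i+z_i$. Putting the remaining mass on the diagonal gives a coupling. By (1), this coupling costs at most

$$\tfrac{17}{16}\|y-y'\|^2+\tfrac94\|z-z'\|_*\le4|p-p'|^2.$$

For the lower bound, the off-diagonal part of any coupling is a flow for $z'-z$. By (1), the coupling costs at least $\frac14\|z-z'\|_*$. Moreover, $x_i+y_i'$ is a nearest atom of $\Psi_\mu(p')$ to $x_i+y_i$. So the cost is also at least $\frac{15}{16}\|y-y'\|^2$.

For (ii), let $x_i+y_i$ be an atom of $\nu$ nearest to $x_i$. Then $\|y\|\le R/2$, so $|y_i|\le\rho_i/8$. These $j$ atoms are distinct, and hence are all the atoms of $\nu$. Thus $\nu=\Psi_\mu(y,z)$ for some $z$. The off-diagonal argument gives $\|z\|_*\le4W(\mu,\nu)^2\le R^2$. ∎

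We will use the following consequence twice.

**(†)** *Suppose $e_{j-1}(\mu)\ge20\rho>0$, $\nu\in\mathcal P^j$ and $W(\mu,\nu)\le\rho$. Then $\nu$ has exactly $j$ atoms and $\operatorname{sep}(\nu)\ge16\rho$. Every $\nu'\in\mathcal P^j$ within $2\rho$ of $\nu$ equals $\Psi_\nu(p)$ for some $p$ with $|p|\le4\rho$.*

Indeed, $e_{j-1}(\nu)\ge19\rho$, and we apply both parts of Lemma 7 to $\nu$.

**Proof of Lemma 8.** Suppose the conclusion fails. Assume we have a node $v$ of depth $j-1$ and a leaf $x$ below it with $e_{j-1}(\mu_x)\ge20Lt_v$. This holds at the root, since $e_0=\infty$.

Choose one leaf below each child of $v$, with $x$ among them. We claim that one of the chosen measures has $e_j\ge t_v/4$.

If not, move each of them by less than $t_v/4$ into $\mathcal P^j$. The new measures have pairwise distances in $[t_v/2,\,2Lt_v]$. Apply (†) with $\rho=Lt_v$, and then Lemma 7. The new measures correspond to a $t_v/4$-separated subset of a ball of radius $4Lt_v$ in the local model. By volume, there are at most $(32L+1)^{q_j}\le(33L)^{q_j}$ of them. This contradiction proves the claim.

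If $j<K$, the chosen leaf lies below a child $c$ and satisfies $e_j\ge t_v/4\ge20Lt_c$, so we continue from $c$. At $j=K$ we obtain a measure in $\mathcal P^K$ with $e_K>0$, which is impossible. ∎

### A.2 Proofs of the Embedding Lemmas

**Proof of Lemma 9.** (i) Put $w_i=\varepsilon^i$ for $i\ge1$ and $w_0=1-\sum_{i\ge1}w_i$. Define

$$\mu_u=w_0\delta_{u_0}+\sum_{i\ge1}w_i\,\delta_{u_0+u_i/\sqrt{w_i}}.$$

Zero blocks merge with the first atom, so $\mu_u\in\mathcal P^K$.

Couplings of $\mu_u$ and $\mu_v$ arise from couplings $\pi$ of the weight vector with itself. As $\varepsilon\to0$, uniformly in $\pi$, the cost is

$$|u_0-v_0|^2+\sum_{i\ge1}\big(|u_i|^2+|v_i|^2\big)-2\sum_{i,l\ge1}\frac{\pi_{il}}{\sqrt{w_iw_l}}\langle u_i,v_l\rangle+o(1).$$

Since $\pi_{il}\le\min(w_i,w_l)$, the terms with $i\ne l$ tend to zero. Since $\langle u_i,v_i\rangle\ge0$, the terms with $i=l$ are optimized by the diagonal coupling. Thus $W(\mu_u,\mu_v)\to\|u-v\|_2$ for each of the finitely many pairs.

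(ii) Splitting every coordinate into its positive and negative parts preserves sparsity and has distortion at most $\sqrt2$. So we may work with nonnegative vectors. The assertion about finite subsets now follows from (i).

For the whole space, put $w_i=9^{-i}$ and

$$\mu_u=\tfrac78\delta_0+\sum_{i\ge1}w_i\delta_{3^iu_i}.$$

The diagonal coupling gives $W(\mu_u,\mu_v)\le\|u-v\|_2$.

For the reverse bound, choose $i$ maximizing $\delta=|u_i-v_i|>0$, say with $u_i>v_i$. The interval $I=(3^iv_i,3^iu_i)$ has length $3^i\delta$. For each $l<i$ in the support of $u$ or $v$, remove from $I$ the closed interval with endpoints $3^lu_l$ and $3^lv_l$. There are at most $2\kappa-1$ such intervals, and their total length is at most $3^i\delta/2$. So an interval $(a,b)\subseteq I$ of length at least $3^i\delta/(4\kappa)$ remains.

For each $l<i$, the two $l$-th atoms lie on the same side of $(a,b)$. Therefore

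$$\mu_u[b,\infty)-\mu_v(a,\infty)\ge w_i-\sum_{l>i}w_l=\tfrac78w_i.$$

Every coupling moves at least this much mass across $(a,b)$. Hence

$$W(\mu_u,\mu_v)\ge\frac{\delta}{5\kappa}\ge\frac{\|u-v\|_2}{5\kappa\sqrt{2\kappa}}.\qquad∎$$

**Proof of Lemma 10.** Random sign vectors give $M$ unit vectors in $\mathbb R^p$, with $p=O(s^2\log M)$, whose pairwise inner products are at most $1/(4s)$ in absolute value. Fix an integer $b$, to be chosen below. Work in the orthogonal sum of $b$ copies of $\mathbb R^p$ and one further coordinate for each private member.

If $U\in\mathcal U_k$ is coloured, let $v_U$ be the vector of its colour in copy $k\bmod b$. If $U$ is private, let $v_U$ be its own basis vector. Set

$$\phi_U(x)=\min\{2^k/L,\ \operatorname{dist}(x,X\setminus U)\},\qquad\Phi_k=\sum_{U\in\mathcal U_k}\phi_Uv_U .$$

Then $\|\Phi_k(x)-\Phi_k(y)\|\le2s\min\{d_X(x,y),2^k\}$. Fix $x_0\in X$. The series

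$$F(x)=\sum_{k\in\mathbb Z}2^{k(\alpha-1)}\big(\Phi_k(x)-\Phi_k(x_0)\big)$$

converges absolutely and satisfies $\|F(x)-F(y)\|\le Cd_X(x,y)^\alpha$. Each $F(x)$ has at most $bp+2T$ nonzero coordinates.

Suppose $2^k<d_X(x,y)\le2^{k+1}$. Choose $U\in\mathcal U_k$ containing $B(x,2^k/L)$, and note that $y\notin U$. At most $2s$ other members of $\mathcal U_k$ contain $x$ or $y$. Each is within $2^{k+1}$ of $U$, so none shares a colour with $U$. Consequently

$$\langle\Phi_k(x)-\Phi_k(y),v_U\rangle\ge\frac{2^k}L-2s\cdot\frac1{4s}\cdot\frac{2^k}L=\frac{2^k}{2L}.$$

Only scales congruent to $k$ modulo $b$ contribute to $\langle F(x)-F(y),v_U\rangle$. Those other than $k$ contribute at most

$$4s\,2^{k\alpha}\sum_{i\ge1}\big(2^{-ib\alpha}+2^{-ib(1-\alpha)}\big)$$

in absolute value. For large $b=b(s,L,\alpha)$ this is at most $2^{k\alpha}/(4L)$. Thus $\|F(x)-F(y)\|\ge2^{k\alpha}/(4L)$. ∎

### A.3 Proof of Theorem 1

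Clearly (b) implies (c).

**(c) implies (a).** By Section 2.1, $X^\alpha$ embeds in some $\mathcal P^K(\mathbb R^m)$. After a dilation, the embedding $f$ satisfies $d_X^\alpha\le W(f(\cdot),f(\cdot))\le Dd_X^\alpha$. Put $L=5D$, and choose an integer $b\geq1$ with $5^{-b\alpha}\le1/(80L)$.

Suppose $X$ contains an $(N,Kb)$-hierarchy. Make it the root of a tree of depth $K$ as follows. If a node $F=F_1\cup\dots\cup F_N$ is an $(N,ib)$-hierarchy with $i\ge1$, choose one $(N,(i-1)b)$-hierarchy from the recursive decomposition of each $F_a$. These are the children of $F$, and they have diameter at most $5^{-b}\operatorname{diam}F$.

Lemma 8 applies with $t_F=(\operatorname{diam}F/5)^\alpha$. It gives $N\le(33L)^{q_K}$, so $\operatorname{cap}_{Kb}(X)<\infty$.

**(a) implies (b).** Fix $N\ge2$ and $h$ such that $X$ contains no $(N,h)$-hierarchy. The *rank* of a nonempty set is the largest $j$ for which it contains an $(N,j)$-hierarchy. Let $\rho(x,k)\in\{0,\dots,h-1\}$ be the rank of $B(x,2^k)$.

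*Step 1: Packing at constant rank.* For $i\in\mathbb Z$ and $0\le j<h$, let $Z_{i,j}$ be a maximal $12\cdot2^i$-separated subset of

$$\{x:\ \rho(x,i)=\rho(x,i+6)=j\}.$$

It is countable, because $X$ is separable. Let $N'$ be the Ramsey number that guarantees a monochromatic $N$-clique under $6h$ colours. We claim the following.

**(∗)** *If $i\ge k-6h$, and $A$ has diameter at most $2^{k+3}$ and rank at most $j$, then $B(z,2^i)\subseteq A$ for fewer than $N'$ points $z\in Z_{i,j}$.*

Suppose there are $N'$ such points, and write $r=2^i$. Their distances lie in $[12r,2^{6h+3}r]$. Colour the pairs by the dyadic range of their distance. Ramsey's theorem gives $N$ points whose distances lie in $[t,2t]$ for some $t\ge12r$.

Choose an $(N,j)$-hierarchy $F_a$ in each of the corresponding balls. Their union $F$ satisfies

$$\operatorname{diam}F_a\le2r,\qquad\operatorname{dist}(F_a,F_b)\ge t-2r,\qquad t-2r\le\operatorname{diam}F\le2t+2r .$$

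So $F$ is an $(N,j+1)$-hierarchy in $A$. This contradiction proves (∗).

*Step 2: The covers.* Let $\mathcal U_k$ consist of the balls $B(z,24\cdot2^i)$, indexed by

$$i\in\{k-6,k-12,\dots,k-6h\},\qquad0\le j<h,\qquad z\in Z_{i,j}.$$

Their diameters are at most $2^k$. Call $(i,j)$ the *type* of such a member.

For any $x$, two consecutive terms of the monotone sequence $\rho(x,k),\rho(x,k-6),\dots,\rho(x,k-6h)$ agree. Hence $x$ is within $12\cdot2^i$ of some $z\in Z_{i,j}$, for one of these types. So some member contains $B(x,2^{k-6h})$.

If two members of type $(i,j)$ with centres $z,z'$ intersect, then $B(z',2^i)\subseteq B(z,2^{i+6})$. The latter ball has rank $j$. By (∗), each point lies in fewer than $N'$ members of each type. We therefore have an $(s,2^{6h})$-system with $s=h^2N'$.

*Step 3: The private members.* Declare the member of $\mathcal U_k$ with type $(i,j)$ and centre $z$ private if $\rho(z,k+2)>j$.

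Consider a member that is not private. Every member of the same type within distance $2^{k+1}$ of it has a centre $z'$ with $B(z',2^i)\subseteq B(z,2^{k+2})$. By (∗), there are fewer than $N'$ of these. Greedy colouring, with a separate palette for each type, therefore uses at most $M=h^2N'$ colours.

If $x$ lies in a private member of $\mathcal U_k$, then

$$\rho(x,k-6h)\le\rho(z,i+6)=j<\rho(z,k+2)\le\rho(x,k+3).$$

The monotone function $\rho(x,\cdot)$ has fewer than $h$ jumps. So this happens for at most $(6h+3)h$ values of $k$, and we may take $T=s(6h+3)h$. Lemma 10 and Lemma 9(ii) complete the proof. ∎

### A.4 Proof of Theorem 2

Work inside $X_n$, and let $(\mathcal V_k)$ be an $(s,L)$-system on it. For $V\in\mathcal V_k$ put

$$V^-=\{x:\ B(x,2^k/(2L))\subseteq V\}.$$

The nonempty sets $V^-$ form an $(s,2L)$-system.

Let $M=\lceil s\,e^{\sqrt{\log n}}\rceil$. At each scale $k$, process these sets in decreasing order of $|V|$. Give $V^-$ one of $M$ colours that is not used by an earlier set within distance $2^{k+1}$. If no colour is available, declare $V^-$ private.

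Suppose $x$ lies in a private set $V^-$ of scale $k$. Then $B(x,2^{k+2})$ contains $M$ members of $\mathcal V_k$, each of cardinality at least $|V|$. No point is counted more than $s$ times. With $a=\lceil\log_2L\rceil+3$, this gives

$$|B(x,2^{k+2})|\ge\frac Ms|V|\ge e^{\sqrt{\log n}}\,|B(x,2^{k+2-a})|.$$

On the other hand,

$$\sum_{k\in\mathbb Z}\log\frac{|B(x,2^{k+2})|}{|B(x,2^{k+2-a})|}=a\log n ,$$

and every term is nonnegative. So $x$ lies in at most $T=sa\sqrt{\log n}$ private sets.

Both $\log M$ and $T$ are $O(\sqrt{\log n})$. Apply Lemma 10 and the assertion about finite subsets in Lemma 9(ii). ∎

### A.5 Proof of Theorem 3

**Lower bound.** Put $L=n^{1/Q}/34$. We may assume $L\ge1$.

Take a tree of depth $K$ whose nodes at depth $j-1$ have $\lfloor(33L)^{q_j}\rfloor+1\le(34L)^{q_j}$ children. Give two leaves distance $(80L)^{K-j}$ when their last common ancestor has depth $j-1$. This is an ultrametric on at most $n$ points, which we enlarge to exactly $n$ points. By Lemma 8, it has no embedding of distortion at most $L$.

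**Upper bound.** Round all distances up to powers of $24$, at the cost of a factor $24$ in distortion. The balls of the resulting ultrametric form a rooted tree whose leaves are the points. A node $v$ has cardinality $|v|$ and diameter $r_v$. Its children $c$ satisfy $r_c\le r_v/24$, and points in different children are at distance $r_v$.

*Step 1: Levels.* Put $D=n^{1/Q}$, $n_j=D^{q_j+\dots+q_K}$ and $n_{K+1}=1$. The root has level $1$. Let $c$ be a child of a node of level $j$.

- If $j<K$ and $|c|\le n_{j+1}$, call $c$ *light* and give it level $j+1$.
- Otherwise call $c$ *heavy* and give it level $j$.

A node $v$ of level $j$ has $|v|\le n_j$. So its *load* $\lambda_v=(|v|/n_{j+1})^{1/q_j}$ is at most $D$. Its heavy children satisfy

$$\lambda_c\ge1,\qquad\sum_{c\text{ heavy}}\lambda_c^{q_j}\le\lambda_v^{q_j}.$$

*Step 2: Construction.* To each node $v$ of level $j$ we assign a measure $\mu_v$ with exactly $j$ atoms and $\operatorname{sep}(\mu_v)\ge4Dr_v$. The root receives $\delta_0$. We finish each level before starting the next.

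List the heavy children of $v$ by decreasing load. Choose $p_c\in E_{\mu_v}$ with $|p_c|\le\lambda_vr_v$, outside the open balls of radii $\lambda_{c'}r_v$ around the earlier points $p_{c'}$. This is possible because those balls have strictly smaller total volume.

Set $\mu_c=\Psi_{\mu_v}(p_c)$. Lemma 7 gives $\operatorname{sep}(\mu_c)\ge Dr_v\ge4Dr_c$ and, for distinct heavy children $c,c'$,

$$W(\mu_c,\mu_v)\le2\lambda_vr_v,\qquad W(\mu_c,\mu_{c'})\ge\tfrac12\max(\lambda_c,\lambda_{c'})\,r_v .\tag{2}$$

Light children are treated one at a time. For a light child $c$ of $v$, put $a=Dr_v$, fix a unit vector $\xi$, and set

$$\mu_c=(1-\varepsilon)\mu_v+\varepsilon\,\delta_{a\xi/\sqrt\varepsilon}.$$

As $\varepsilon\to0$, we have $\operatorname{sep}(\mu_c)\to\min(\operatorname{sep}(\mu_v),a)=a$. For each fixed finitely supported $\nu$, we also have

$$W(\mu_c,\nu)^2\to W(\mu_v,\nu)^2+a^2 .$$

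Indeed, the distant atom costs $a^2+o(1)$ in every coupling. The rest of the coupling can be completed to a coupling of $\mu_v$ and $\nu$ at cost $O(\varepsilon)$. Conversely, $(1-\varepsilon)$ times an optimal coupling of $\mu_v$ and $\nu$ extends to a coupling of $\mu_c$ and $\nu$.

Choose $\varepsilon$ so small that $\operatorname{sep}(\mu_c)\ge a/2\ge4Dr_c$, that $W(\mu_c,\mu_v)\le2a$, and that

$$W(\mu_c,\nu)^2\ge\tfrac12\big(W(\mu_v,\nu)^2+a^2\big)\quad\text{for every previously assigned }\nu.\tag{3}$$

*Step 3: Distortion.* Summing geometric series, every descendant $u$ of a node $v$ satisfies

$$W(\mu_u,\mu_v)\le3Dr_v,\qquad\text{and}\qquad W(\mu_u,\mu_v)\le3\lambda_vr_v\ \text{ if }u,v\text{ have the same level}.\tag{4}$$

Let $x\ne y$ be leaves whose last common ancestor $v$ has level $j$. By (4), $W(\mu_x,\mu_y)\le6Dr_v$.

Let $u,u'$ be the last nodes of level $j$ on the paths from $v$ to $x$ and to $y$. If both differ from $v$, they lie in distinct heavy children of $v$. Then (2) and (4) give

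$$W(\mu_u,\mu_{u'})\ge\big(\tfrac12-\tfrac6{24}\big)r_v=r_v/4.\tag{5}$$

If $j=K$, then $u=x$ and $u'=y$, so (5) is the lower bound we need.

If $j<K$, neither $u$ nor $u'$ is a leaf, because heavy children at this level have more than one point. So the two paths continue to distinct light children $b,b'$ of $u,u'$. Put

$$\Delta=\max\{W(\mu_u,\mu_{u'}),\,Dr_u,\,Dr_{u'}\}.$$

Either (5) holds or one of $u,u'$ equals $v$. In both cases $\Delta\ge r_v/4$.

Say $b'$ was treated after $b$. Both $\mu_u$ and $\mu_{u'}$ were assigned before either of them. Two applications of (3) give

$$W(\mu_b,\mu_{b'})^2\ge\tfrac14\big(W(\mu_u,\mu_{u'})^2+D^2r_u^2+D^2r_{u'}^2\big)\ge\Delta^2/4.$$

By (4), $W(\mu_x,\mu_b)\le3Dr_b\le\Delta/8$, and likewise for $y$. Thus $W(\mu_x,\mu_y)\ge\Delta/4\ge r_v/16$.

The total distortion is at most $24\cdot96D=2304D$. ∎

### A.6 Proof of Theorem 4

We need a version of Gupta's (2000) embedding in which one coordinate is the distance to the root. We give a proof, using a decomposition of trees into clusters in the style of Frederickson (1997).

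**Lemma 11.** *Let $T$ be a finite rooted weighted tree with at most $D^k$ leaves, where $D,k\ge1$. There is a map $G=(g_0,\dots,g_k):T\to[0,\infty)^{k+1}$ such that $g_0$ is the distance to the root, every $g_i$ is $1$-Lipschitz and vanishes at the root, and*

$$d_T(x,y)\le51D\,\|G(x)-G(y)\|_\infty .$$

*Proof.* Regard edges as segments. By inserting edges of length zero, assume that the root has one child and every vertex has at most two. Put $N=\lceil2D\rceil\le3D$. Each $g_i$ is obtained by giving every edge a slope in $[0,1]$ and integrating from the root.

We prove the following by induction on $k\ge0$. If the number $\ell$ of leaves satisfies $\ell-1<(N/2)^k$, the slopes can be chosen so that $g=(g_1,\dots,g_k)$ satisfies

$$\|g(x)-g(y)\|_\infty\ge\frac{d_T(x,y)}{8N}\qquad\text{whenever }g_0(x)=g_0(y).\tag{6}$$

For $k=0$ the tree is a path, and there is nothing to prove.

For $k\geq1$, order the leaves from left to right and mark every $b$-th leaf, where $b=\lceil\ell/N\rceil$. Let $T_0$ be the union of the paths from the root to the marked leaves. Cutting $T_0$ at its branch vertices gives at most $2N$ paths, called *spines*. A *cluster* is a spine together with the subtrees hanging from its interior vertices. The clusters partition the edges and themselves form a rooted tree.

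The leaves hanging on either side of a spine are consecutive and unmarked. So the number $\ell'$ of leaves of a cluster satisfies

$$\ell'-1\le2(b-1)\le2(\ell-1)/N<(N/2)^{k-1}.$$

Choose the slopes of $g_2,\dots,g_k$ inside each cluster by induction. This gives (6) for points in a common cluster.

Number the clusters $a=1,2,\dots$ in depth-first preorder. In cluster $a$, give $g_1$ slope $2a/(4N)$ on the spine and $(2a-1)/(4N)$ elsewhere.

Let $x,y$ have equal height and positive distance, and lie in no common cluster. Let $z$ be their last common ancestor. There are two cases.

- If $z$ is a branch vertex of $T_0$, the two branches at $z$ use disjoint intervals of cluster numbers.
- Otherwise, both edges below $z$ belong to one cluster $a$. One of the two paths leaves that cluster through the end of its spine, and has slopes at least $2a/(4N)$. The other stays in a hanging subtree, with slope $(2a-1)/(4N)$.

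In both cases, all slopes on one path exceed all slopes on the other by at least $1/(4N)$. Both paths have length $d_T(x,y)/2$, which proves (6).

For general $x,y$ with $g_0(x)\le g_0(y)$, put $\delta=\|G(x)-G(y)\|_\infty$. Let $y'$ be the ancestor of $y$ at the height of $x$. Then $d_T(y,y')\le\delta$ and $\|g(x)-g(y')\|_\infty\le2\delta$. By (6), $d_T(x,y)\le(16N+1)\delta\le51D\delta$. ∎

**Upper bound.** Root $T$. Put $D=\ell^{1/K^2}$ and $\ell_j=D^{K^2-(j-1)^2}$, so that $\ell_j/\ell_{j+1}=D^{2j-1}$.

We define subtrees of generations $1,\dots,K$, those of generation $j$ having at most $\ell_j$ leaves. Generation $1$ consists of $T$. Let $S$ have generation $j$.

- If $j=K$, the *core* of $S$ is all of $S$.
- If $j<K$, the core consists of the root of $S$ and the edges with more than $\ell_{j+1}$ leaves below them. Each edge leaving the core, together with everything below it, is a subtree of generation $j+1$.

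In both cases the core has at most $D^{2j-1}$ leaves.

Give every subtree $S$ its own block $\mathbb R^2$. A subtree of generation $j$ and its ancestors own $2j$ coordinates in total. Use Lemma 11 with $k=2j-1$ to map the core of $S$ into these coordinates, placing $g_0$ in the block of $S$ itself. Call this map $G_S$, and let $\pi_S$ be the nearest-point projection onto the core.

Every vertex is *inside* $T$. A vertex is inside a later subtree if it is a non-root vertex of that subtree. Define

$$F(x)=\sum_{S:\ x\text{ inside }S}G_S(\pi_Sx).$$

This vector is nonnegative and has at most $K-1$ nonzero blocks besides that of $T$. Each edge belongs to exactly one core, so $F$ is $\sqrt{2K}$-Lipschitz.

Fix $x,y$ and put $\delta=\|F(x)-F(y)\|_\infty$. Let $S$ be the latest subtree that both are inside. At most $2K-2$ subtrees $S'$ have exactly one of $x,y$ inside them.

Suppose $x$ is inside such an $S'$. Then $F(y)$ vanishes on the block of $S'$. All contributions to $F(x)$ are nonnegative, so $\pi_{S'}x$ has height at most $\delta$ in $S'$. It follows that $\|G_{S'}(\pi_{S'}x)\|_\infty\le\delta$. The same holds with $x$ and $y$ exchanged.

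The contributions of the ancestors of $S$ cancel in $F(x)-F(y)$. Therefore

$$\|G_S(\pi_Sx)-G_S(\pi_Sy)\|_\infty\le(2K-1)\delta .$$

The distance $d_T(x,y)$ is $d_T(\pi_Sx,\pi_Sy)$ plus the heights just bounded. Hence

$$d_T(x,y)\le51D(2K-1)\delta+(2K-2)\delta\le104KD\delta .$$

So $F$ has distortion at most $104\sqrt2\,K^{3/2}D$. Lemma 9(i) with $m=2$ gives the stated bound.

**Lower bound.** Fix an integer $L\ge1$ and put

$$M=300L^2,\qquad N_j=(18L)^{2j},\qquad\eta_j=(20LM)^{K-j},\qquad r_j=M\eta_j .$$

A *$j$-spider* consists of $N_j$ paths of $r_j$ unit edges, joined at a centre. Its *stations* are the vertices whose distance from the centre is a multiple of $\eta_j$. Start with a $1$-spider. For each $j<K$, attach a $(j+1)$-spider by its centre at every station of every $j$-spider.

*Step 1: Size.* Let $A_j=(18L)^{2j+2}$. Then $N_jM+1\le A_j$ and $20LM\le A_j/2$. So the $j$-spiders together have at most $2^{j-K}\prod_{i\le K}A_i$ edges. The tree therefore has at most

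$$2(18L)^{K^2+3K}\le(22L)^{K^2+3K}$$

vertices.

*Step 2: Leaving $\mathcal P^j$.* Suppose $f$ maps the tree into $\mathcal P^K(\mathbb R^2)$ with $d_T\le W(f(\cdot),f(\cdot))\le Ld_T$. We claim that if the centre $o$ of a $j$-spider has $e_{j-1}(f(o))\ge20Lr_j$, then some station $x$ of that spider has $e_j(f(x))\ge\eta_j$.

Suppose not, and write $r=r_j$ and $\eta=\eta_j$. For each station $x$, choose $\nu_x\in\mathcal P^j$ within $\eta$ of $f(x)$. By (†) with $\rho=Lr$, we can write $\nu_x=\Psi_{\nu_o}(p_x)$, where $p_x=(y_x,z_x)$, $|p_x|\le4Lr$ and $p_o=0$.

Consecutive stations satisfy $W(\nu_x,\nu_{x'})\le3L\eta$. Lemma 7 then gives $\|z_x-z_{x'}\|_*\le36L^2\eta^2$. Summing over the $2M$ steps between the tips $x,x'$ of two different legs,

$$\|z_x-z_{x'}\|_*\le72L^2r^2/M<r^2/4 .$$

These tips also satisfy $W(\nu_x,\nu_{x'})\ge r$, so $|p_x-p_{x'}|\ge r/2$. It follows that $\|y_x-y_{x'}\|\ge r/2$.

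The tips thus give an $r/2$-separated subset of a ball of radius $4Lr$ in a normed space of dimension $2j$. Hence $N_j\le(16L+1)^{2j}$, a contradiction. This proves the claim.

*Step 3: Conclusion.* The hypothesis of the claim holds for $j=1$, since $e_0=\infty$. Because $\eta_j=20Lr_{j+1}$, the claim can be iterated through all generations. It produces a vertex $x$ with $e_K(f(x))>0$, which is impossible. So the tree has no embedding of distortion at most $L$.

Take $L=\lfloor n^{1/(K^2+3K)}/22\rfloor$, and add leaves to reach exactly $n$ vertices. If $L\ge1$, then $L\ge n^{1/(K^2+3K)}/44$. If $L=0$, the stated bound is less than $1$ and holds trivially. ∎
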